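\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nall}{N_{\mathrm{all}}}
\newcommand{\Nopt}{N_{\mathrm{opt}}}
\newcommand{\sweep}{\textsc{Sweep}}
\newcommand{\nest}{\textsc{Nest}}

\begin{document}

\title{\large Minimax Bounds\\ for Complete Rollout Sampling Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rollout sampling policy iteration compares actions through the returns of
simulated trajectories and keeps no value function. We determine, up to
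logarithmic factors, how many rollouts any such method needs in order to reach an
$\epsilon$-optimal policy. The states form a $d$-dimensional cube, action values
are $\alpha$-H\"older, action gaps obey a measure condition with exponent $\beta$,
returns lie in $[0,1]$, and $H$ is the effective horizon. The answer is
$(H/\epsilon)^{d/\alpha+2-\beta}$ when the measure condition holds for all
policies, mixtures included. It is larger by the factor $H^\beta$ when the
condition holds only for the optimal policy. The lower bounds allow any adaptive
choice of start states, policies and depths, and show that ignoring the visited
states can cost a factor of nearly $H^2$ in simulation. One multilevel algorithm
attains both rates, with no factor for the number of iterations.
\end{abstract}

\section{Introduction}

Policy iteration can be run without storing a value function. One simulates the
current policy from selected states, compares the actions by their observed
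returns, and fits the next policy to the winners~\cite{LP,Fern}. The price is paid
in simulation. Dimitrakakis and Lagoudakis~\cite{DL} studied this price for a
single improvement step with states in $[0,1]^d$. They required two things of
every policy: its action values are $\alpha$-H\"older, and the states where its two
best actions are within $u$ of each other have measure $O(u^\beta)$. They gave
upper bounds for a uniform and an adaptive allocation of rollouts, and left the
role of rollout depth open.

Here we ask how far any method of this kind can go over a complete run. The method
may choose each start state, policy and depth adaptively. Like the sampling routine
of~\cite{DL}, it learns from rewards and not from the states visited along the way.
Write $D=d/\alpha$ and $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and
scale returns to $[0,1]$. For $\beta<D$, $\alpha\beta\le1$ and
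$\epsilon\le c/\log H$, we show that the minimax number of rollouts for an
$\epsilon$-optimal policy is, up to logarithmic factors,
\[
\begin{array}{ll}
(H/\epsilon)^{D+2-\beta} & \text{if the measure condition holds for all policies,}\\[2pt]
H^\beta\,(H/\epsilon)^{D+2-\beta} & \text{if it holds for the optimal policy only.}
\end{array}
\]
The minimax number of simulated transitions is $H$ times as large, again up to
logarithms. In these statements, policies include randomised policies and their
finite mixtures. This makes the lower bounds stronger, but it means that the upper
bounds assume more than~\cite{DL}, where policies are deterministic.

The power of $\epsilon$ is familiar from active learning. Our contribution is the
dependence on the horizon, which has three consequences. Firstly, imposing the
measure condition on all policies is worth precisely a factor $H^\beta$. Secondly,
policy iteration need not pay for its roughly $H$ iterations: the bound for the
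whole run is a constant multiple of the bound for one pass over the states at
accuracy $\epsilon/H$. Thirdly, no management of rollouts can match a method that
looks at transitions, which may be cheaper by a factor of nearly $H^2$.

Section~\ref{sec:prelim} fixes the sampling model and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:alg} describes the algorithm. The upper and
lower bounds are proved in Section~\ref{sec:theory}, and Section~\ref{sec:disc}
lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We consider Markov decision processes (MDPs) with state space $[0,1]^d$, a finite
set $\A$ of at least two actions, a Borel transition kernel $P$ and discount factor
$\gamma\in[1/2,1)$. Rewards lie in $[0,1-\gamma]$, so discounted returns lie in
$[0,1]$. We write $\|\cdot\|$ for the maximum norm, $B(s,\rho)$ for its open balls,
$\mu$ for Lebesgue measure and $x_+$ for $\max\{x,0\}$.

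A \emph{stationary policy} is a Borel kernel $\pi(a|s)$. A \emph{mixture} draws one
of finitely many stationary policies at the start of a trajectory and then follows
it. The set $\Pi$ of mixtures includes the stationary policies. The value functions
$V^\pi$ and $Q^\pi$ of a mixture are the averages of those of its components. The
gap $\Delta^\pi(s)$ is the largest entry of $Q^\pi(s,\cdot)$ minus the second
largest. An optimal stationary policy exists, and we denote its functions by
$V^*,Q^*,\Delta^*$. A policy is \emph{$\epsilon$-optimal} if
$V^\pi\ge V^*-\epsilon$ at every state.

For each $\pi\in\Pi$, the function $\max_aQ^\pi(\cdot,a)$ is the image of $V^\pi$
under the Bellman optimality operator. Monotonicity and contraction give
\begin{equation}\label{eq:residual}
\max_aQ^\pi(\cdot,a)\le V^\pi+u
\quad\Longrightarrow\quad
V^*-V^\pi\le Hu\ \text{ and }\ Q^*-Q^\pi\le Hu .
\end{equation}

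\subsection{Rollout algorithms}

A \emph{rollout} $(s,a,\pi,T)$ starts at $s$, takes action $a$, follows $\pi\in\Pi$
afterwards, and reports the first $T\ge1$ rewards. It does not report the later
states or actions. We charge it $\min\{1,T/H\}$, so that short rollouts are cheap.
A lower bound $N$ on the total charge implies both $N$ rollouts and $HN$ simulated
transitions.

\begin{definition}[Rollout complexity]
A rollout algorithm makes a sequence of rollouts, each chosen from the earlier
reports and its own randomness, and outputs a policy in $\Pi$. The rollout
complexity of a class of MDPs is the least $N$ such that some rollout algorithm,
whose total charge never exceeds $N$, outputs an $\epsilon$-optimal policy with
probability at least $3/4$ on every member of the class.
\end{definition}

Policy iteration with the \textsc{Fixed} or \textsc{Count} allocation of~\cite{DL}
is a rollout algorithm. It remains one under any other allocation rule or
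classifier.

\section{Related work}
\label{sec:related}

Upper bounds for complete runs of classification-based policy iteration were given
by Lazaric et al.~\cite{Lazaric} and Farahmand et al.~\cite{FPBG}. The latter work,
like~\cite{DL}, imposes a gap condition on every policy under consideration, whereas
Farahmand~\cite{Farahmand} imposes it on $Q^*$. We know of no earlier separation of
these two conditions.

Weisz et al.~\cite{Weisz} showed that $O(H\log(1/\omega))$ cautious improvement
steps, each with accuracy $\omega$, give a $5H\omega$-optimal policy. Combining this
with adaptive sampling exploits the all-policy measure condition, but costs a factor
$H$ more than our rate. Running an experts algorithm at every
state~\cite{EKM} of a fine grid averages the noise across iterations, but by itself
gains nothing from the measure condition. Our algorithm obtains both savings.

The lower bounds of Azar et al.~\cite{Azar} and the polynomial lower bound
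of~\cite{Weisz} let the learner observe transitions. They are cubic in $H$ for
rewards in $[0,1]$, which in our scaling means $H/\epsilon^2$ transitions per
state-action pair. Our rates correspond to $H^3/\epsilon^2$ transitions per relevant
grid state. Learning with hidden trajectories was studied by Zhuo et
al.~\cite{Zhuo}, and for policies near a reference policy in~\cite{Local}. Those
learners do not choose their start states, and the costs are exponential in the
horizon. For problems without dynamics, the exponent $D+2-\beta$ comes from
nonparametric active learning~\cite{CN,Minsker,LCK}.

Several of our ingredients are borrowed. The refinement routine \sweep{} follows
the active learners of~\cite{Minsker,LCK}. The weight update is Prod~\cite{CMS},
with a lopsided prior that protects a default choice, as in~\cite{EKMW,SNL}. The use
of several scales recalls multigrid dynamic programming~\cite{CT} and chaining in
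online regression~\cite{GG}. Combination locks are a classical source of hard
MDPs~\cite{KS} and are used against policy search in~\cite{KLS}. What we add is a
guarantee that survives the nesting of learners (Lemma~\ref{lem:nest}), and a way of
hiding short, repeatedly traversed locks in an MDP where every policy has smooth
values.

\section{Algorithms to remove the cost of iterating}
\label{sec:alg}

An $\epsilon$-optimal policy may have to resolve action differences of order
$\epsilon/H$, and doing so at every iteration is wasteful. We arrange for almost
all iterations to be coarse.

The sampling routine (Algorithm~\ref{alg:sweep}) estimates the \emph{clipped
deficit}
\[
g^\pi_t(s,a)=\min\Big\{t,\ \max_{a'}Q^\pi(s,a')-Q^\pi(s,a)\Big\}
\]
to accuracy $e$. Where one action leads by at least $t$, its identity determines
$g_t^\pi$, so no refinement is needed. Cells are dyadic cubes, with boundaries
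assigned so that each level partitions the state space. The confidence parameter
$\delta'$ is set in Section~\ref{sec:upper}.

\begin{algorithm}[ht]
\caption{\sweep$(\pi,t,e)$}
\label{alg:sweep}
\begin{algorithmic}
\STATE Put the cell $[0,1]^d$ in a queue.
\WHILE{the queue is not empty}
\STATE Remove a cell. Let its side be $2^{-l}$, and let $u_l=2^{-l\alpha}$.
\STATE For each $a$, let $\hat Q(a)$ be the mean return of
$\lceil 8u_l^{-2}\log(2/\delta')\rceil$ rollouts of $\pi$ from the centre, with
first action $a$ and depth $\lceil H\log(4/u_l)\rceil$.
\IF{the top two entries of $\hat Q$ differ by at least $t+2u_l$, or $2u_l\le e$}
\STATE Set $\hat g(s,a)=\min\{t,\max_{a'}\hat Q(a')-\hat Q(a)\}$ on the cell.
\ELSE
\STATE Put its $2^d$ children in the queue.
\ENDIF
\ENDWHILE
\STATE \textbf{return} $\hat g$
\end{algorithmic}
\end{algorithm}

The main routine (Algorithm~\ref{alg:nest}) has levels $i=0,\dots,I$, of which level
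$0$ is the finest. Each level passes its proposals to the next coarser one, which
repairs their large errors. The finer level then faces a learning problem of small
range and needs few iterations. The repair is pessimistic, so that it does almost no
damage to what the finer level has already learned. Set
\[
\eta=\frac{\epsilon}{3H},\qquad \xi=\frac{D-\beta}{2(2+\beta)},\qquad
\kappa_i=2^{(1+\xi)^i},\qquad t_i=\eta\kappa_i,\qquad I=\min\{i:t_i\ge1\},
\]
\[
e_i=\frac{t_i}{8},\qquad \lambda_i=\frac{t_i}{16\,t_{i+1}^2},\qquad
\theta_i=\frac1{|\A|\,2^{i+1}\kappa_i},\qquad
J_i=\Big\lceil\frac{4\log(1/\theta_i)}{\lambda_it_i}\Big\rceil .
\]
A complete run is the call \nest$(0,\pi)$ with $\pi$ the uniform policy. All the
weights it uses are constant on the cells of a finite dyadic partition.

\begin{algorithm}[ht]
\caption{\nest$(i,\pi)$, for a stationary policy $\pi$}
\label{alg:nest}
\begin{algorithmic}
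\STATE \textbf{if} $i=I$ \textbf{then return} $\pi$
\STATE For all $s$, set $W(s,a,a)=1$, and $W(s,a,a')=\theta_i$ for $a'\ne a$.
\FOR{$j=1,\dots,J_i$}
\STATE $q_j(a'|s,a)=W(s,a,a')/\sum_{a''}W(s,a,a'')$
\STATE $\pi_j(a'|s)=\sum_a\pi(a|s)\,q_j(a'|s,a)$
\STATE $\bar\pi_j=\nest(i+1,\pi_j)$
\STATE $\hat g_j=\sweep(\bar\pi_j,t_{i+1},e_i)$
\STATE For $a'\neq a$, multiply $W(s,a,a')$ by
$1+\lambda_i\big(\hat g_j(s,a)-\hat g_j(s,a')-2e_i\big)$.
\ENDFOR
\STATE \textbf{return} the uniform mixture of $\bar\pi_1,\dots,\bar\pi_{J_i}$
\end{algorithmic}
\end{algorithm}

\section{Complexity of sampling-based policy iteration}
\label{sec:theory}

We first state the conditions and bound the cost of \nest. We then construct MDPs on
which no rollout algorithm does substantially better.

\subsection{Conditions}

Fix $L,\alpha\in(0,1]$, $M>0$ and $0<\beta<D=d/\alpha$.

\begin{assumption}[H\"older continuity]\label{ass:holder}
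For all $\pi\in\Pi$ and all $s,s',a$,
\[
|Q^\pi(s,a)-Q^\pi(s',a)|\le\tfrac L2\|s-s'\|^\alpha .
\]
\end{assumption}

\begin{assumption}[Measure, all policies]\label{ass:all}
$\mu\{\Delta^\pi<u\}\le Mu^\beta$ for all $\pi\in\Pi$ and $u>0$.
\end{assumption}

\begin{assumption}[Measure, optimal policy]\label{ass:opt}
$\mu\{\Delta^*<u\}\le Mu^\beta$ for all $u>0$.
\end{assumption}

Assumption~\ref{ass:all} implies Assumption~\ref{ass:opt}. As an example, it holds
with $\beta=1$ if there are two actions and the difference of their values increases
along one fixed coordinate at a rate bounded below over all stationary policies.
That property passes to mixtures.

Let $\Nall$ be the rollout complexity under Assumptions~\ref{ass:holder}
and~\ref{ass:all}, and $\Nopt$ that under Assumptions~\ref{ass:holder}
and~\ref{ass:opt}. The letters $c,C$ denote positive constants that may change from
line to line. They may depend on $d,\alpha,\beta,L,M,|\A|$, but never on
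$\epsilon$, $\gamma$ or the failure probability $\delta$.

\subsection{Error bounds for sweeps}

Call an estimate $\hat Q(a)$ at level $l$ \emph{accurate} if it is within $u_l/4$ of
its expectation given the past. By Hoeffding's inequality, this fails with
probability at most $\delta'$.

\begin{lemma}\label{lem:sweep}
Let Assumption~\ref{ass:holder} hold, let $0<e\le\min\{t,1\}$, and suppose that all
estimates in \sweep$(\pi,t,e)$ are accurate. Then $|\hat g-g^\pi_t|\le e$
everywhere. If moreover $y\ge0$ and $\mu\{\Delta^\pi<u\}\le M(u+y)^\beta$ for all
$u>0$, the number of rollouts is at most $C(t+y)^\beta e^{-D-2}\log(2/\delta')$.
\end{lemma}

\begin{proof}
Truncation contributes an error of at most $u_l/4$, and moving within the cell at
most $u_l/2$. Thus $\hat Q$ is within $u_l$ of $Q^\pi(s,\cdot)$ throughout the cell.
If the first stopping condition holds, the empirical leader truly leads by at least
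$t$, and $\hat g=g_t^\pi$ on the cell. If the second holds, the error is at most
$2u_l\le e$.

A cell is split only if $u_l>e/2$ and $\Delta^\pi<t+4u_l$ on all of it. Its volume is
$u_l^D$, so at most $M(t+y+4u_l)^\beta u_l^{-D}$ cells of level $l$ are split. Each
split costs at most $Cu_l^{-2}\log(2/\delta')$ rollouts. Since
$t+y+4u_l\le6(t+y)u_l/e$, the total is at most
\[
C\log(2/\delta')\Big[1+\Big(\frac{t+y}e\Big)^\beta\sum_{l:\,u_l>e/2}u_l^{\beta-D-2}\Big].
\]
The sum is geometric and at most $Ce^{\beta-D-2}$.
\end{proof}

\subsection{The \nest{} algorithm}
\label{sec:upper}

The next lemma says that level $i$ brings every action of its input to within $t_i$
of the best one, while losing almost nothing on actions that were better than that
already.

\begin{lemma}\label{lem:nest}
Let Assumption~\ref{ass:holder} hold and let all estimates be accurate. Then
$\bar\pi=\nest(i,\pi)$ satisfies, for every $s$,
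\begin{equation}\label{eq:invariant}
V^{\bar\pi}(s)\ge\sum_a\pi(a|s)
\max\Big\{Q^{\bar\pi}(s,a),\ \max_{a'}Q^{\bar\pi}(s,a')-t_i\Big\}-2^{-i}\eta .
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $i$. For $i=I$, the first term attains the maximum
because $t_I\ge1$, and $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$.

Let $i<I$. Fix $s$, and drop the index $i$ from $e,\lambda,\theta,J$. Put
\[
\tilde Q_j(a)=\max_{a'}Q^{\bar\pi_j}(s,a')-g^{\bar\pi_j}_{t_{i+1}}(s,a)
\ \ge\ Q^{\bar\pi_j}(s,a).
\]
The induction hypothesis and the definition of $\pi_j$ give
\begin{equation}\label{eq:inner}
V^{\bar\pi_j}(s)\ge\sum_a\pi(a|s)\sum_{a'}q_j(a'|s,a)\,\tilde Q_j(a')-2^{-i-1}\eta .
\end{equation}

Now fix $a$ as well, and write $q_j=q_j(\cdot|s,a)$ and
$f_j(a')=\tilde Q_j(a')-\tilde Q_j(a)$. Let $\hat f_j(a)=0$, and
$\hat f_j(a')=\hat g_j(s,a)-\hat g_j(s,a')-2e$ for $a'\ne a$. By
Lemma~\ref{lem:sweep},
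\[
\hat f_j\le f_j\le\hat f_j+t_i/2 .
\]
Also $|\hat f_j|\le2t_{i+1}$, so that $\lambda|\hat f_j|\le1/8$ and
$\lambda\hat f_j^2\le t_i/4$.

Let $Z_j$ be the sum of the weights $W(s,a,\cdot)$ after $j-1$ updates. Then
$Z_{j+1}/Z_j=1+\lambda\langle q_j,\hat f_j\rangle$ and $\log Z_1\le|\A|\theta$. Hence
\[
\lambda\sum_j\langle q_j,f_j\rangle\ge\lambda\sum_j\langle q_j,\hat f_j\rangle
\ge\log Z_{J+1}-|\A|\theta .
\]
The weight of $a$ stays equal to $1$, so $\log Z_{J+1}\ge0$. For $a'\ne a$, the
inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, gives
\[
\log Z_{J+1}\ge\log\theta+\lambda\sum_j\big(\hat f_j(a')-t_i/4\big)
\ge\lambda\sum_j\big(f_j(a')-t_i\big),
\]
where we used $\log(1/\theta)\le\lambda Jt_i/4$. Finally,
$|\A|\theta/(\lambda J)\le|\A|\theta t_i=2^{-i-1}\eta$. Dividing by $\lambda J$ and
adding $J^{-1}\sum_j\tilde Q_j(a)$, we obtain
\[
\frac1J\sum_j\langle q_j,\tilde Q_j\rangle\ge
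\max\Big\{\frac1J\sum_j\tilde Q_j(a),\ \max_{a'}\frac1J\sum_j\tilde Q_j(a')-t_i\Big\}
-2^{-i-1}\eta .
\]
Since $J^{-1}\sum_j\tilde Q_j\ge Q^{\bar\pi}(s,\cdot)$, averaging~\eqref{eq:inner}
over $j$ proves~\eqref{eq:invariant}.
\end{proof}

By~\eqref{eq:residual} and~\eqref{eq:invariant}, every output of level $i$ has
\begin{equation}\label{eq:levelerror}
V^*-V^{\bar\pi}\le H(t_i+\eta),\qquad 0\le Q^*-Q^{\bar\pi}\le H(t_i+\eta)\le2Ht_i .
\end{equation}
As $t_0=2\eta$, the final output is $\epsilon$-optimal.

We now count rollouts. Since $\log(1/\theta_i)\le C^{i+1}$, we have
$J_i\le C^{i+1}(\kappa_{i+1}/\kappa_i)^2$. The number of sweeps made by level $i$
over the whole run is therefore $J_0\cdots J_i\le C^{(i+1)^2}\kappa_{i+1}^2$. Under
Assumption~\ref{ass:all}, Lemma~\ref{lem:sweep} applies with $y=0$, and the total is
at most $C\log(2/\delta')$ times
\[
\sum_{i<I}C^{(i+1)^2}\kappa_{i+1}^2\,(\eta\kappa_{i+1})^\beta(\eta\kappa_i)^{-D-2}
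=\eta^{\beta-D-2}\sum_{i<I}C^{(i+1)^2}\kappa_i^{-(D-\beta)/2}.
\]
The last sum is bounded by a constant, because $\kappa_i$ is doubly exponential in
$i$.

Under Assumption~\ref{ass:opt}, the policies swept by level $i$ satisfy
$\Delta^*\le\Delta^{\bar\pi_j}+2Ht_{i+1}$, by~\eqref{eq:levelerror}. Thus
Lemma~\ref{lem:sweep} applies with $y=2Ht_{i+1}$, which multiplies the bound by at
most $(3H)^\beta$.

Whether or not the estimates are accurate, each sweep examines at most $C\eta^{-D}$
cells, and the number of sweeps is at most $C\eta^{-C}$. We may therefore take
$\delta'=c\delta\eta^{C}$ so that all estimates are accurate with probability at least
$1-\delta$. We have proved the following.

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass:holder} hold and let $\epsilon,\delta\in(0,1)$. With
probability at least $1-\delta$, \nest{} returns an $\epsilon$-optimal policy, and the
number of rollouts is at most
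\[
C\Big(\frac H\epsilon\Big)^{D+2-\beta}\log\frac H{\epsilon\delta}
\qquad\text{or}\qquad
C\,H^\beta\Big(\frac H\epsilon\Big)^{D+2-\beta}\log\frac H{\epsilon\delta}
\]
under Assumption~\ref{ass:all} or Assumption~\ref{ass:opt} respectively. Every rollout
has depth at most $CH\log(H/\epsilon)$.
\end{proposition}

Stopping the run when it reaches this budget, with $\delta=1/4$, gives the same bounds
for $\Nall$ and $\Nopt$.

\subsection{Hard instances: hidden locks}

From now on assume also that $\alpha\beta\le1$. This is automatic for $d=1$, and it is
the usual range in which the better of two actions can change inside the
cube~\cite{AT}. We first construct MDPs that satisfy the assumptions with some
constants $L_0\ge1$ and $M_0$ in place of $L$ and $M$, and rescale at the end. Until
then, all constants depend only on $d,\alpha,\beta$. There are two variants, case~A for
Assumption~\ref{ass:all} and case~O for Assumption~\ref{ass:opt}.

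The state space will contain many \emph{rooms}, each hiding a lock of $m\approx\log H$
states. Opening a lock earns a small prize $t$, and it can be opened about $H/m$ times
per trajectory. A rollout that starts very near the lock sees a signal of size $t$. A
rollout that starts elsewhere sees nothing unless its policy guesses the whole key.

\paragraph{Parameters.}
Put
\[
p=\frac1{4H},\qquad\gamma_1=\gamma(1-2p),\qquad
v=\frac{\gamma p}{1-\gamma_1}=\frac{\gamma}{4+2\gamma}\ge\frac1{10}.
\]
Then $\gamma_1\ge3/8$ and $1/H\le1-\gamma_1\le3/(2H)$. Let
\[
m=\lceil(D+2)\log_2(C_0H)\rceil,\qquad\Lambda=C_0H/m,
\]
where the constant $C_0\ge1$ is large enough that, for all $H\ge2$,
\begin{equation}\label{eq:large}
m\ge11,\qquad\Lambda^{D-\beta}\ge(2m)^d .
\end{equation}
Define $t,w,\rho,\bar\rho$ by
\begin{equation}\label{eq:t}
\frac{\gamma\gamma_1^{m-1}\,t}{1-\gamma_1}=20m\epsilon,\qquad
w=\Lambda t,\qquad\rho=t^{1/\alpha},\qquad\bar\rho=w^{1/\alpha}.
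\end{equation}
Since $\gamma_1^m\ge\exp(-4m/H)\ge c$, we have $t\asymp m\epsilon/H$ and
$w\asymp\epsilon$, while $m\asymp\log H$. We take $\epsilon\le c/\log H$, with $c$ small
enough that $t\le p/4$, $w\le1/2$ and $4\bar\rho\le w^{\beta/d}\le1/4$.

\paragraph{Rooms and blocks.}
In $[0,w^{\beta/d}]^d$ place $n_0\ge cw^{\beta-D}$ disjoint rooms $B(o,2\bar\rho)$.
Within a room, write $y=\|s-o\|/\bar\rho$. Define the continuous function
\[
b_0(s)=\begin{cases}
\max\{w,\|s\|^{d/\beta}\}&\text{outside the rooms},\\
\max\{t,\,w\min(1,y)^{d/\beta}\}&\text{in a room, case A},\\
\max\{t,\,w(y-1)_+^\alpha\}&\text{in a room, case O}.
\end{cases}
\]
It equals $t$ on the cube $y\le\Lambda^{-\beta/d}$ in case~A, and on the cube $y\le1$
in case~O. Pack this cube with a grid of $n$ disjoint open \emph{blocks} of side
$4m\rho$. By~\eqref{eq:large} and $n\le\Lambda^D$,
\begin{equation}\label{eq:n}
n\ge\frac{\Lambda^{D-\beta}}{(4m)^d}\ \text{ (case A)},\qquad
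n\ge\frac{\Lambda^{D}}{(4m)^d}\ \text{ (case O)},\qquad H^2n\le2^m .
\end{equation}
In each block, fix $m$ points along the diagonal whose balls of radius $2\rho$ are
disjoint and lie in the block.

\paragraph{Secrets.}
Name two of the actions $0$ and $1$. Each room has a \emph{secret}, consisting of a
block $\Bl$ and a key $\sigma\in\{0,1\}^m$. Let $x_1,\dots,x_m$ be the points of $\Bl$.
These symbols always refer to the room containing the state under discussion.

Let $b=b_0$ outside the balls $B(x_j,2\rho)$. Inside such a ball, with
$\zeta=\|s-x_j\|$, let
\[
b(s)=\pm\min\{\zeta,|\zeta-\rho|\}^\alpha ,
\]
with the minus sign exactly when $\sigma_j=0$ and $\zeta<\rho$. Thus $b$ is continuous,
$b(x_j)=0$, and $|b|\le t$ on $\Bl$. Put
\[
h_0=b_+,\qquad h_1=(-b)_+,\qquad\varphi_j=(1-\|s-x_j\|/\rho)_+ .
\]
In a room, let $\psi=\min\{1,\operatorname{dist}(s,\Bl)^\alpha/w\}$ and
\[
\omega_1=\min\{1,2-y\},\qquad
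\omega_0=\begin{cases}\omega_1&\text{in case A},\\
\omega_1(1-\psi)&\text{in case O}.\end{cases}
\]
Outside the rooms, $\omega_0=\omega_1=0$. Any further action $a$ has $h_a=|b|$ and
$\omega_a=\omega_0$.

\paragraph{Dynamics.}
For $i=0,1,2$, let $z_i$ be the point with all coordinates equal to $1/2+i/4$. These are
the losing, winning and idle states respectively. Writing $[x]$ for the point mass at
$x$, define
\begin{gather*}
\nu_x=p[z_0]+p[z_1]+(1-2p)[x],\\
\nu_j^+=\nu_{x_{j+1}}\ \ (j<m),\qquad\nu_m^+=\nu_{x_1}+t\big([x_1]-[z_0]\big),\\
\tilde P(s,a)=h_a[z_0]+(1-h_a)\Big((1-\omega_a)\nu_{z_2}+\omega_a\nu_{x_1}
+\sum_{j:\,\sigma_j=a}\varphi_j\,(\nu_j^+-\nu_{x_1})\Big).
\end{gather*}
As $\omega_a=1$ on $\Bl$, the large bracket is a convex combination of $\nu_{z_2}$,
$\nu_{x_1}$ and the $\nu_j^+$. Let $\chi_i=(1-(8\|s-z_i\|)^\alpha)_+$ and
$\chi=1-\chi_0-\chi_1-\chi_2$. At most one $\chi_i$ is positive at any state, and all of
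them vanish where $\|s\|\le3/8$. The MDP has reward $(1-\gamma)\chi_1(s)$ and kernel
\[
P(s,a)=\chi_0[z_0]+\chi_1[z_1]+\chi_2\nu_{z_2}+\chi\tilde P(s,a).
\]
At $x_j$, the action $\sigma_j$ uses $\nu_j^+$ and every other action uses $\nu_{x_1}$.
Under any policy, $z_0,z_1,z_2$ have values $0,1,v$.

\subsection{Values of the hard instances}

For a given room and policy, write
\[
G=V^\pi(x_1)-v,\qquad E_j=\gamma\int V^\pi\,d(\nu_j^+-\nu_{x_1}).
\]
Substituting in the kernel gives, for every $\pi\in\Pi$,
\begin{equation}\label{eq:Q}
Q^\pi(s,a)=\chi_1+\chi_2v+\chi(1-h_a)F_a,\qquad
F_a=v+\gamma_1\omega_aG+\sum_{j:\,\sigma_j=a}\varphi_jE_j .
\end{equation}
Let $K(\pi)=\prod_j\pi(\sigma_j|x_j)$ be the probability that a stationary policy plays
the key. For a mixture, $K$ is the average over its components.

\begin{lemma}\label{lem:lock}
Every $\pi\in\Pi$ has $0\le G\le\min\{w,\,20m\epsilon K(\pi)\}$ and $0\le E_j\le t$. The
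optimal policy has $G\ge2\epsilon$.
\end{lemma}

\begin{proof}
By averaging, it suffices to treat stationary $\pi$. Write $\pi_j=\pi(\sigma_j|x_j)$ and
$G'=(1-\gamma_1)G$. From $V^\pi(x_j)=v+\gamma_1G+\pi_jE_j$ we obtain
\begin{equation}\label{eq:rec}
G'=\pi_1E_1,\qquad E_j=\gamma_1(\pi_{j+1}E_{j+1}-G')\ \ (j<m),\qquad
E_m=\gamma tV^\pi(x_1).
\end{equation}
Unrolling this recursion and using~\eqref{eq:t} gives
\[
G=\frac{20m\epsilon\,K\,V^\pi(x_1)}{\Sigma},\qquad
\Sigma=\sum_{k=0}^{m-1}\gamma_1^k\,\pi_1\cdots\pi_k .
\]
Here $\max\{1,m\gamma_1^{m-1}K\}\le\Sigma\le m$. Hence $0\le G\le20m\epsilon K$ and
$G\le tH/m\le w$. A policy with $K=1$ has $G\ge20\epsilon v\ge2\epsilon$, so the optimal
policy does too.

Backward induction in~\eqref{eq:rec} gives $E_j\le t$. If $K=0$, then $G'=0$, and
backward induction also gives $E_j\ge0$. If $K>0$, then $E_1=G'/\pi_1\ge0$, and
$E_{j+1}=(E_j/\gamma_1+G')/\pi_{j+1}\ge0$ by forward induction.
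\end{proof}

\begin{lemma}\label{lem:member}
There are constants $L_0,M_0$ such that, for all secrets, the MDP satisfies
Assumptions~\ref{ass:holder} and~\ref{ass:all} in case~A, and
Assumptions~\ref{ass:holder} and~\ref{ass:opt} in case~O, with these constants in place
of $L,M$.
\end{lemma}

\begin{proof}
\emph{Continuity.} We use two elementary facts. A $[0,1]$-valued function with Lipschitz
constant $1/r$ has $\alpha$-H\"older constant at most $r^{-\alpha}$. A sum of H\"older
functions, at most one of which is nonzero at each point, has at most twice the largest
of their constants.

By the first fact and the definition of $\psi$, each $\varphi_j$ has H\"older constant
at most $1/t$, and the $\omega_a$ of each room at most $2/w$. By Lemma~\ref{lem:lock} and
the second fact, $F_a$ has constant at most $C$ on the whole cube.

Since $d/\beta\ge\alpha$, the function $\max\{w,\|s\|^{d/\beta}\}$ has constant at most
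$C$. We obtain $b_0$ from it by one correction per room, with constant at most
$Cw\bar\rho^{-\alpha}=C$. We obtain $b$ from $b_0$ by one correction per ball, again with
constant at most $C$. So the $h_a$ have constant at most $C$, as do the $\chi_i$. All
factors in~\eqref{eq:Q} are bounded, and Assumption~\ref{ass:holder} follows.

\emph{Gaps.} By~\eqref{eq:Q}, any further action is no better than either $0$ or $1$.
Therefore
\[
\Delta^\pi=\chi\,\big|F_1-F_0+h_0F_0-h_1F_1\big| .
\]
On a ball $B(x_j,\rho)$ with $\sigma_j=0$, we have $F_1\le F_0$, $h_0=0$ and
$\omega_0=\omega_1$. Everywhere else, $h_1=0$ and
$F_1-F_0\ge\gamma_1(\omega_1-\omega_0)G\ge0$. Since $F_a\ge v$, in both situations
\[
\Delta^\pi\ge\chi\,\big(v|b|+\gamma_1(\omega_1-\omega_0)G\big).
\]
Let $f=|b|+w(\omega_1-\omega_0)$. In case~A, $f=|b|$, and $\Delta^\pi\ge c\chi f$ for all
$\pi\in\Pi$. In case~O, $\Delta^*\ge c\chi f$, because the optimal policy has
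$G\ge2\epsilon\ge cw$. It remains to show that $\mu\{\chi f\le u\}\le Cu^\beta$ for
$u\le1$.

\emph{Measure.} Where $\chi<1$, we have $f\ge c$ and $\chi=(8\|s-z_i\|)^\alpha$ for some
$i$. This region contributes at most $Cu^D\le Cu^\beta$. Elsewhere outside the rooms,
$f\ge\|s\|^{d/\beta}$, which contributes at most $u^\beta$.

The rooms have total volume at most $w^\beta$, and there are at most $w^{\beta-D}$ of
them. So we may assume $u<w$, and it suffices to bound the contribution of each room by
$Cw^{D-\beta}u^\beta$.

In a ball $B(x_j,2\rho)$, the inequality $f\le u$ forces $\zeta$ to be within
$u^{1/\alpha}$ of $0$ or of $\rho$. Using $\beta\le1/\alpha$ and~\eqref{eq:large}, the $m$
balls contribute at most
\[
Cm\rho^d\min\{1,u/t\}^{1/\alpha}\le Cm\,t^{D-\beta}u^\beta\le Cw^{D-\beta}u^\beta .
\]
Off these balls $f\ge t$, so assume $u\ge t$. In case~A, $f\le u$ implies
$y\le(u/w)^{\beta/d}$, a set of volume $2^dw^{D-\beta}u^\beta$. In case~O there are two
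possibilities. The first is $1\le y\le1+(u/w)^{1/\alpha}$, a shell of volume at most
$Cw^D(u/w)^\beta$. The second is $y<1$ and $\operatorname{dist}(s,\Bl)\le u^{1/\alpha}$.
This set has volume at most $C(m^dt^D+u^D)\le Cw^{D-\beta}u^\beta$, by~\eqref{eq:large}
and $t\le u<w$.
\end{proof}

\subsection{The lower bound}

Call a room \emph{empty} if, inside it, we replace $b$ by $b_0$ and set all $\omega_a$ and
$\varphi_j$ to zero. The resulting MDP serves only as a reference and need not satisfy the
assumptions. A rollout that starts outside a room never enters it, so its law is the same
for all secrets of that room and for the empty room.

\begin{lemma}\label{lem:kl}
Consider a rollout $(s,a,\pi,T)$, with $\pi$ stationary, that starts in a room with secret
$(\Bl,\sigma)$. Let $P_1$ be the law of its report, and $P_0$ the law when the room is
empty. Then
\[
\KL(P_0\|P_1)\le Ct^2\min\{1,T/H\}\,\big(\one_{\Bl}(s)+H^2K(\pi)\big).
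\]
\end{lemma}

\begin{proof}
Let $\tau\ge1$ be the hitting time of $z_1$. The reward is $0$ before time $\tau$ and
$1-\gamma$ from then on, so the report is determined by $\min\{\tau,T\}$. Let
$h^0_a\le1/2$ be the value of $h_a(s)$ in the empty room. Then
$|h_a-h_a^0|\le t\one_{\Bl}(s)$ and
\[
P_0(\tau=k)=(1-h_a^0)\,p(1-2p)^{k-1}.
\]

Under the secret, first run the chain on $\{z_2,x_1,\dots,x_m\}$ that results from ignoring
the moves to $z_0$ and $z_1$. Call a step that uses $\nu_m^+$ an \emph{opening}, and let
$U_k$ count the openings in the first $k-1$ steps. Given this chain and survival of the
initial risk $h_a$, each step wins with probability $p$. It continues with probability
$1-2p$, or $1-2p+t$ at an opening. With $t'=t/(1-2p)\le p/3$, the likelihood ratio is
therefore
\[
\ell_k=\frac{P_1(\tau=k)}{P_0(\tau=k)}=\frac{1-h_a}{1-h_a^0}\ \E(1+t')^{U_k}\ \ge\ \frac12 .
\]

At most one opening ends a pass through the lock that began at time $0$, and this requires
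$s\in\Bl$. Every other opening follows a later visit to $x_1$ from which the whole key is
played. Thus $\E U_k\le\one_{\Bl}(s)+kK$. Since $(1+t')^{U_k}-1\le t'U_k(1+t')^k$,
\[
|\ell_k-1|\le Ct(1+t')^k\big(\one_{\Bl}(s)+kK\big).
\]
Now $(1-2p)(1+t')^2\le1-p$ and $K^2\le K$, so
\begin{align*}
X:=\sum_{k<T}P_0(\tau=k)(\ell_k-1)^2
&\le Ct^2\sum_{k<T}p(1-p)^k\big(\one_{\Bl}(s)+k^2K\big)\\
&\le Ct^2\min\{1,T/H\}\big(\one_{\Bl}(s)+H^2K\big).
\end{align*}

For the remaining outcome, the Cauchy--Schwarz inequality gives
$(P_0(\tau\ge T)-P_1(\tau\ge T))^2\le X$. Also $P_1(\tau\ge T)\ge(p-t)/(2p-t)\ge3/7$, since
each step before absorption loses with probability at least $p-t$ and wins with probability
at most $p$. The bound $\KL(P_0\|P_1)\le\sum(P_0-P_1)^2/P_1$ now gives
$\KL(P_0\|P_1)\le2X+\frac73X$.
\end{proof}

Take any rollout algorithm with total charge at most $N$ that succeeds with probability at
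least $3/4$ for all secrets. We may assume that it rolls out only stationary policies,
because it can draw the component of a mixture itself. Choose the secrets of the rooms
independently and uniformly.

Some room receives expected charge at most $N/n_0$. Fix it. Modify the algorithm so that it
stops, and outputs a fixed policy, before its charge in this room exceeds $8N/n_0$. By
Markov's inequality, the modified algorithm still succeeds with probability at least $5/8$.
By Lemma~\ref{lem:lock}, an $\epsilon$-optimal output $\hat\pi$ has $G\ge\epsilon$ in this
room, and so
\begin{equation}\label{eq:event}
K(\hat\pi)\ge\frac1{20m}.
\end{equation}

Compare this with the experiment in which the secrets are drawn in the same way, but the
fixed room is simulated as empty. There, all the rollouts and the output are independent of
the secret of that room. For any fixed $s$ and $\pi$, the average of $\one_{\Bl}(s)$ over this
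secret is at most $1/n$, and the average of $K(\pi)$ is $2^{-m}$. In particular,
\eqref{eq:event} has probability at most $20m2^{-m}\le1/8$ in the second experiment.

The two joint laws of the secrets, the transcript and the output thus differ by at least
$1/2$ in total variation. By Pinsker's inequality, their divergence is at least $1/2$. Apply
the chain rule with expectations taken in the empty-room experiment, which makes at most $HN$
rollouts. Lemma~\ref{lem:kl} and~\eqref{eq:n} give
\[
\frac12\le Ct^2\,\frac{8N}{n_0}\Big(\frac1n+H^22^{-m}\Big)\le\frac{Ct^2N}{n_0n}.
\]
Hence $N\ge cn_0n/t^2$. This is at least $c\,m^{-d}t^{\beta-D-2}$ in case~A, and at least
$c\,m^{-d}w^\beta t^{-D-2}$ in case~O. Recall that $t\asymp m\epsilon/H$, $w\asymp\epsilon$ and
$m\asymp\log H$.

Finally, multiply all rewards by $L/L_0\le1$. This gives the required H\"older constant and
changes $M_0$ and $\epsilon$ only by constant factors. We arrive at our main result.

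\begin{proposition}\label{prop:lower}
Let $0<\beta<D$, $\alpha\beta\le1$ and $L\in(0,1]$. There are $c,M_1>0$, depending only on
$d,\alpha,\beta,L$, such that for all $M\ge M_1$, $\gamma\in[1/2,1)$ and
$0<\epsilon\le c/\log H$,
\[
\Nall\ge\frac{c\,(H/\epsilon)^{D+2-\beta}}{(\log H)^{D+d+2}},\qquad
\Nopt\ge\frac{c\,H^\beta(H/\epsilon)^{D+2-\beta}}{(\log H)^{D+d+2}} .
\]
The number of simulated transitions needed is at least $H$ times these bounds. By
Proposition~\ref{prop:upper}, all four bounds are tight up to logarithmic factors.
\end{proposition}

\begin{remark}[A single improvement step]
Proposition~5.3 of~\cite{DL} states that \textsc{Count} finds a policy $\pi'$ with
$V^{\pi'}\ge\max_aQ^\pi(\cdot,a)-\epsilon$ from $\tilde O(\epsilon^{-D})$ rollouts, where
$\tilde O$ hides logarithms. At $\gamma=1/2$, repeating such a step $O(\log(1/\epsilon))$ times
gives an $O(\epsilon)$-optimal policy. In the range of Proposition~\ref{prop:lower}, no rollout
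algorithm can therefore meet that bound when $\beta<2$. Up to logarithms, the possible saving
over the $\epsilon^{-D-2}$ of uniform allocation is $\epsilon^{-\beta}$, as the active learning
rates would suggest.
\end{remark}

\begin{remark}[The price of ignoring states]
Suppose that transitions can be observed. Take a grid of $O((H/\epsilon)^D)$ cells of side at
most $(\epsilon/H)^{1/\alpha}$, and form the finite MDP in which each cell behaves like its
centre. Let $\pi$ be any stationary policy that is constant on cells. By
Assumption~\ref{ass:holder}, the restrictions of $Q^*$ and $Q^\pi$ to the centres satisfy their
Bellman equations in the finite MDP up to $\epsilon/H$. They are thus within $\epsilon$ of their
finite counterparts, and an $\epsilon$-optimal policy of the finite MDP is $4\epsilon$-optimal in
the original one.

For a finite MDP with known rewards in $[0,1-\gamma]$ and any $\epsilon\le1$, an
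$\epsilon$-optimal policy can be found with high probability from $\tilde O(H/\epsilon^2)$
transitions per state-action pair~\cite{Li}. Estimating the mean rewards to within $\epsilon/H$
needs only $\tilde O(\epsilon^{-2})$ more. The total is $\tilde O(H^{D+1}\epsilon^{-D-2})$
transitions. For $\epsilon=c/\log H$, rollout algorithms therefore need more transitions by a
factor $H^2$ under Assumption~\ref{ass:opt}, and by a factor $H^{2-\beta}$ under
Assumption~\ref{ass:all} with $\beta<2$, up to logarithms.
\end{remark}

\section{Discussion}
\label{sec:disc}

We have found the minimax cost of rollout policy iteration, in rollouts and in simulated
transitions, under two forms of the measure condition. Better management of rollouts can remove
the factor for the number of iterations. It cannot avoid testing cells of side about
$(\epsilon/H)^{1/\alpha}$ at a price of about $(H/\epsilon)^2$ rollouts each. The two conditions
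differ in the volume that must be searched in this way, which is $(\epsilon/H)^\beta$ under one
and $\epsilon^\beta$ under the other. In case~O, the large gaps of $Q^*$ appear only after the
lock has been opened, and so they are of no help in finding it.

Some questions remain. Firstly, \nest{} samples mixtures, and its better bound uses the measure
condition for them. If we keep Assumption~\ref{ass:holder} but impose the measure condition only
on deterministic stationary policies, the complexity lies between our two rates. We have not
determined where.

Secondly, the output is a mixture of grid policies rather than a single classifier. For any given
initial distribution, Markov's inequality shows that a randomly drawn component loses at most
$4\epsilon$ with probability at least $3/4$. We do not know whether the rate for $\Nall$ can be
attained by one stationary policy that is $\epsilon$-optimal at all states.

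Finally, we have not optimised the logarithms or the dependence on $L$, $M$ and $|\A|$. The
endpoint $\beta=D$ and the undiscounted case are not covered.

\end{document}
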